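# Smoothed local L-estimation: sharp conditions for asymptotic normality over all trimmed scores

Claude

*Autonomous unpublished manuscript*

Local L-estimators built from a smoothed conditional distribution function are known to be asymptotically normal if the score and the response density are smooth and the response bandwidth $s$ vanishes quickly. We study what holds without these requirements. We work at a fixed point with trimmed scores, under standard dependence and undersmoothing conditions, and we center at the smoothed L-functional, which equals the regression function under symmetry. For regular unimodal kernels, a Gaussian expansion holds uniformly over uniformly bounded measurable scores and bounded $s\ge0$ if and only if the conditional quantile function is locally absolutely continuous. Smoothing can remove even this condition. With a Student $t_\nu$ response kernel and non-negative weights, the standardized estimator is asymptotically normal for every nondegenerate response law, uniformly over trimmed mixtures of quantiles, if and only if $nh^ds^{2+2\nu}\to\infty$, where $h$ is the bandwidth of the $d$ regressors. Finally, among laws with finite variance, Gaussian smoothing reduces the asymptotic variance for all scores exactly when the response is Gaussian.

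Keywords: nonparametric regression, L-estimation, smoothed distribution function, quantile process, strong mixing

JEL Classification: C13, C14

## 1 Introduction

Local trimmed means, local medians and other local L-estimators protect kernel regression against outliers (Boente and Fraiman, 1994). Čížek, Tamine and Härdle (2006), henceforth CTH, compute them from a conditional distribution function (cdf) that is smoothed in the response as well as in the regressors. Their Theorem 3.2 states asymptotic normality for one smooth score, a smooth compactly supported density, and a response bandwidth so small that it has no first-order effect. It covers neither the median, which they use in simulations, nor discrete responses, nor bandwidths that are random or do not vanish.

The sharpest related results concern unsmoothed estimators without regressors. An L-statistic is asymptotically normal if its score is continuous almost everywhere with respect to the quantile measure (Stigler, 1974; Boos, 1979), whereas a gap at a trimming quantile destroys the normality of the trimmed mean (Stigler, 1973). Extending work of Kaji (2019), Beare and Kaji (2026) show that the quantile process of an i.i.d. sample converges in $L^1(0,1)$ exactly when the quantile function is locally absolutely continuous and satisfies a tail condition. The usual theory of smoothed quantiles assumes a smooth positive density (Azzalini, 1981; Fernandes, Guerre and Horta, 2021). Convolution has also been used to regularize an unknown law in adaptive estimation, with Gaussian noise by Stone (1975) and Gupta, Lee and Price (2023), and with Cauchy noise by Welsh (1991).

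We improve the theorem of CTH in two ways, both under the dependence and undersmoothing Assumptions A1–A4 and with centering at the smoothed functional. First, for regular unimodal kernels, the absolute continuity condition of Beare and Kaji is necessary and sufficient for an expansion that is uniform in the bounded trimmed score and in the bandwidth, zero included. Our necessity statement is stronger than failure of process convergence: without the condition, a single score already has no normal limit. Second, a kernel with polynomial tails gives a studentized central limit theorem for every nondegenerate response law and all trimmed mixtures of quantiles, including the median. For non-negative weights we find the exact bandwidth threshold. It is a lower bound on the bandwidth, whereas CTH impose an upper bound. By Stigler's example, the unsmoothed estimator admits no such theorem.

Section 2 defines the estimators and Section 3 states the limit theorems. Section 4 examines whether smoothing lowers the variance, and Section 5 concludes. All proofs are in Appendix A.

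## 2 Smoothed L-estimates of regression

### 2.1 *Model definition*

Let $(\boldsymbol X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with conditional cdf $F(y|\boldsymbol u)$. Fix $\boldsymbol x$, write $F=F(\cdot|\boldsymbol x)$, and let $Q$ be the quantile function of $F$.

A *score* is a finite signed measure $J$ on $[a,1-a]$ for some $a\in(0,1/2)$. A *bounded score* has a bounded Borel density, also denoted by $J$ and set to zero outside $[a,1-a]$. We write $\mathcal B_a$ for the set of such densities with $|J|\le1$, and $\mathcal P_a$ for the set of probability measures on $[a,1-a]$. With $\Psi(u)=J((-\infty,u])$, define

$$T_J(G)=\int\big[\Psi(1)I(y\ge0)-\Psi\{G(y)\}\big]\,dy \tag{1}$$

for any measurable $G$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

If $G$ is a cdf, then $T_J(G)=\int G^{-1}dJ$. If $G$ is absolutely continuous and $J$ is bounded, integration by parts gives the expression $\int yJ\{G(y)\}\,dG(y)$ used by CTH. For a non-monotone $G$, which can arise from higher-order kernels, the point mass $J=\delta_u$ gives the rearranged quantile of Chernozhukov, Fernández-Val and Galichon (2010).

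### 2.2 *The empirical and smoothed L-estimators*

Let $K_{\boldsymbol x}$ and $h$ be the kernel and bandwidth of the regressors, and let $K$ and $s$ be those of the response. Put

$$N=nh^d,\qquad \kappa_i=K_{\boldsymbol x}\Big(\frac{\boldsymbol x-\boldsymbol X_i}{h}\Big),\qquad \tilde F(y)=\frac{\sum_{i=1}^n\kappa_iI(Y_i\le y)}{\sum_{i=1}^n\kappa_i},\qquad \Delta=\tilde F-F,$$

with $\tilde F(y)=I(y\ge0)$ if the denominator vanishes. For any function $D$ and $s\ge0$, write $D_s(y)=\int D(y-st)K(t)\,dt$. Then $\tilde F_s$ is the smoothed cdf of CTH. The estimator and its population counterpart are

$$\hat m(J,s)=T_J(\tilde F_s),\qquad m(J,s)=T_J(F_s).$$

The choice $s=0$ gives the empirical L-statistic and the conditional L-functional $m_L(\boldsymbol x)=m(J,0)$.

Let $K_I(y)=\int_{-\infty}^yK$. For a bounded score, the influence function is

$$\psi_{J,s}(t)=\int J\{F_s(y)\}\Big[F_s(y)-K_I\Big(\frac{y-t}{s}\Big)\Big]dy, \tag{2}$$

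where $K_I\{(y-t)/s\}$ means $I(t\le y)$ if $s=0$. For $K\ge0$ and $s>0$, let $f_s$ and $Q_s$ be the density and quantile function of $F_s$, and let $q_s=1/f_s(Q_s)$. If $K$ is positive and continuous, (2) extends to every score as

$$\psi_{J,s}(t)=\int q_s(u)\Big[u-K_I\Big(\frac{Q_s(u)-t}{s}\Big)\Big]J(du). \tag{3}$$

With $f$ the density of $\boldsymbol X$ and $\lambda=\int K_{\boldsymbol x}^2/f(\boldsymbol x)$, the variance and the remainder are

$$V(J,s)=\lambda\int\psi_{J,s}^2\,dF,\qquad R_n(J,s)=\hat m(J,s)-m(J,s)-\int\psi_{J,s}\,d\tilde F .$$

Suppose that $K$ is symmetric, $F$ is symmetric about the regression function $m(\boldsymbol x)$, and $J$ has mass one and is symmetric about $1/2$. Then, in the settings of both (2) and (3),

$$m(J,s)=m(\boldsymbol x). \tag{4}$$

In this case smoothing the response causes no bias at any bandwidth.

## 3 Asymptotic analysis

The letters $c$ and $C$ denote positive constants. Suprema that may be nonmeasurable are treated in outer probability. The basic assumptions are the following.

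**A1:** The sequence $(\boldsymbol X_i,Y_i)$ is strictly stationary and strongly mixing with $k^2\alpha_k\to0$. With $B_h=\boldsymbol x+[-h,h]^d$, we have $P(\boldsymbol X_1\in B_h,\boldsymbol X_{1+k}\in B_h)\le Ch^{2d}$ for all $k\ge1$ and small $h$.

**A2:** $\boldsymbol X$ has a density $f$ near $\boldsymbol x$, and $f(\boldsymbol x)>0$. For some $r>0$ there are polynomials $P_y$ of degree less than $r$, with uniformly bounded coefficients, such that
$$|f(\boldsymbol x+\boldsymbol v)F(y|\boldsymbol x+\boldsymbol v)-P_y(\boldsymbol v)|\le C|\boldsymbol v|^r$$
for all $y\le\infty$ and all $\boldsymbol v$ in a neighborhood of zero.

**A3:** $K_{\boldsymbol x}$ is bounded, vanishes outside $[-1,1]^d$, and integrates to one. Its moments of degree strictly between $0$ and $r$ vanish.

**A4:** $h\to0$, $N\to\infty$, and $Nh^{2r}\to0$.

**A5:** $K$ is symmetric, integrates to one, and satisfies $|K|\le C\omega$, where $\omega(t)=(1+|t|)^{-1-\nu}$ and $\nu>0$.

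Assumption A2 concerns smoothness in the regressors only, so $F$ can be any cdf. Assumption A4 replaces the condition $nh^{3d}\to\infty$ of CTH, which together with undersmoothing forces $r>d$.

Assumption A1 is of the kind used by Bosq, Merlevède and Peligrad (1999). CTH state only β-mixing, but some restriction on pairs is needed. For example, let each observation repeat its predecessor with probability $1/2$ and be drawn afresh otherwise. This sequence is geometrically β-mixing, yet the variance of the linear term is asymptotically tripled.

Some results use one of two further conditions on the response kernel.

**A6:** $K$ is continuous, non-negative, non-increasing on $[0,\infty)$, and $\int|t|K(t)\,dt<\infty$.

**A7:** $K$ is continuously differentiable, $K\ge c\,\omega$, and $K'(t)/K(t)\to0$ as $|t|\to\infty$.

The quartic and Gaussian kernels satisfy A6. The Student $t_\nu$ density satisfies A7.

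We begin with the estimated cdf. Let $\mathbb B$ be a Brownian bridge, and let $L^1(\omega)$ be the space with norm $\|D\|=\int|D|\,\omega$.

**LEMMA 3.1** *Let A1–A5 hold.*

*(i) If the functions $g_n$ have uniformly bounded suprema and total variations, $\int g_n\,dF=0$, and $\int g_n^2\,dF\to\sigma^2$, then $\sqrt N\int g_n\,d\tilde F\xrightarrow{\mathcal L}\mathcal N(0,\lambda\sigma^2)$.*

*(ii) $\sqrt N\Delta$ converges weakly in $L^1(\omega)$ to $\sqrt\lambda\,\mathbb B\circ F$.*

*(iii) For $a\in(0,1/2)$ and $0<\bar s<\infty$, there are $M<\infty$ and events $E_n$ with $P(E_n)\to1$ such that $\sup_yE[\Delta(y)^2I_{E_n}]\le C/N$. On $E_n$, both $\tilde F_s(y)$ and $F_s(y)$ differ from $I(y\ge0)$ by less than $a$ whenever $|y|\ge M$ and $s\le\bar s$.*

Proof: Appendix A.1.

For a single score, the classical continuity condition suffices, even if the bandwidth is random or does not vanish.

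**PROPOSITION 3.2** *Let A1–A5 hold, and let $\hat s\ge0$ converge in probability to a constant $s_0\in[0,\infty)$. If the bounded score $J$ is continuous at $F_{s_0}(y)$ for Lebesgue almost every $y$, then*
$$\sqrt N\{\hat m(J,\hat s)-m(J,\hat s)\}\xrightarrow{\mathcal L}\mathcal N\{0,V(J,s_0)\}.$$

Proof: Appendix A.2.

Under the smoothness and kernel assumptions of CTH, $|m(J,s)-m_L(\boldsymbol x)|\le C\sup|F_s-F|=O(s^r)$. Their conclusion is therefore the special case $Ns^{2r}\to0$, and their variance is $V(J,0)$.

The first main result dispenses with all regularity of the score.

**THEOREM 3.3** *Under A1–A6, the following statements are equivalent.*

*(a) $Q$ is absolutely continuous on compact subintervals of $(0,1)$.*

*(b) For every $a\in(0,1/2)$ and $\bar s<\infty$,*
$$\sup_{J\in\mathcal B_a}\ \sup_{0\le s\le\bar s}|R_n(J,s)|=o_p(N^{-1/2}).$$

*(c) There is a deterministic sequence $0\le s_n\to0$ such that, for each non-negative bounded score $J$, $\sqrt N\{\hat m(J,s_n)-m(J,s_n)\}$ has a normal, possibly degenerate, limit law.*

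*If they hold, $\sqrt N(\hat m-m)$ converges weakly in $\ell^\infty(\mathcal B_a\times[0,\bar s])$ to the Gaussian process $-\sqrt\lambda\int J(F_s)(\mathbb B\circ F)_s\,dy$. Moreover, if random $\hat J\in\mathcal B_a$ and $\hat s\ge0$ satisfy $\int|\hat J-J|+|\hat s-s_0|=o_p(1)$ for fixed $J\in\mathcal B_a$ and $s_0$, then*
$$\sqrt N\{\hat m(\hat J,\hat s)-m(\hat J,\hat s)\}\xrightarrow{\mathcal L}\mathcal N\{0,V(J,s_0)\}.$$

Proof: Appendix A.3.

Condition (a) allows atoms, unbounded densities and infinite moments. It excludes gaps in the support, and hence count data. The second main result removes this restriction and admits scores with point masses.

For $K_{\boldsymbol x}\ge0$, let $\hat\psi_{J,s}$ be (3) with $F$ replaced by $\tilde F$, and put

$$\hat V(J,s)=N\sum_{i=1}^n\kappa_i^2\,\hat\psi_{J,s}(Y_i)^2\Big/\Big(\sum_{i=1}^n\kappa_i\Big)^2 .$$

**THEOREM 3.4** *Let A3–A5 and A7 hold, and let $s_n>0$ be a bounded deterministic sequence.*

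*(i) Suppose that*
$$Ns_n^{2+2\nu}\to\infty. \tag{5}$$
*Then, for all data satisfying A1–A2 with $F$ not a point mass, and every $a\in(0,1/2)$,*
$$\sup_{J\in\mathcal P_a}\sup_{z}\left|P\left(\frac{\sqrt N\{\hat m(J,s_n)-m(J,s_n)\}}{V(J,s_n)^{1/2}}\le z\right)-\Phi(z)\right|\to0. \tag{6}$$
*If $K_{\boldsymbol x}\ge0$, the same holds with $\hat V$ in place of $V$.*

*(ii) Suppose that $K_{\boldsymbol x}\ge0$ and (5) fails. Then there are i.i.d. data satisfying A1–A2, with $F$ nondegenerate, symmetric and compactly supported, and levels $u_n\to1/2$, such that no deterministic centering and scaling makes $\hat m(\delta_{u_n},s_n)$ asymptotically $\mathcal N(0,1)$. In particular, (6) fails. If $\liminf Ns_n^{2+2\nu}=0$, one can take the median, $u_n=1/2$.*

Proof: Appendix A.4.

For the Cauchy kernel, the threshold is $nh^ds_n^4\to\infty$. The variance $V(J,s_n)$ need not converge, so there is no conflict with Theorem 3.3. The proof shows that $V(J,s_n)\le Cs_n^{-2\nu}=o(N)$ under (5).

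In the symmetric case (4), with non-negative weights, part (i) gives asymptotically exact shrinking confidence intervals for $m(\boldsymbol x)$ itself. They can be based on the median or on any symmetric trimmed mean, and the error law may be discrete or singular.

The tails of $K$ matter here. If $K\ge0$ has compact support, $K_{\boldsymbol x}\ge0$, $s_n\to0$, and $Y=\pm1$ with equal probabilities, then the smoothed median has a two-point limit law.

## 4 Variance comparison

Following Fernholz (1997), CTH expect smoothing to reduce the variance and support this by simulation. Silverman and Young (1987) showed that the effect of slight smoothing depends on the functional and on the law. Proposition 3.2 allows a first-order comparison at any fixed bandwidth.

**THEOREM 4.1** *Let A5–A6 hold, and let $F$ have variance $\sigma^2\in(0,\infty)$.*

*(i) If $F$ and $K$ are Gaussian and $J$ is a bounded score of mass one, then $V(J,s)$ is strictly decreasing in $s$ and tends to the Nadaraya-Watson variance $\lambda\sigma^2$ as $s\to\infty$.*

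*(ii) If $F$ is not Gaussian, then for every $s>0$ there are continuous non-negative scores $J_+$ and $J_-$ of mass one with*
$$V(J_+,s)>V(J_+,0),\qquad V(J_-,s)<V(J_-,0).$$
*If $F$ is symmetric, both scores can be chosen symmetric.*

Proof: Appendix A.5.

With a Gaussian kernel, a variance reduction for all scores thus characterizes the Gaussian law among laws with finite variance.

## 5 Conclusion

Under A1–A4, the response bandwidth can affect the first-order behavior of local L-estimators. For regular unimodal kernels, local absolute continuity of the quantile function is the exact condition for a Gaussian expansion that is uniform over bounded trimmed scores and extends down to zero smoothing. For kernels with polynomial tails and non-negative weights, (5) is the exact condition for uniform normality under every nondegenerate response law.

The results are pointwise in $\boldsymbol x$, and without symmetry the target $m(J,s)$ generally depends on $s$. Random bandwidths are covered by Proposition 3.2 and Theorem 3.3 when they converge in probability. We have not shown that cross-validated bandwidths do so.

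## Appendix A: Proofs

### A.1 *Proof of Lemma 3.1*

The estimates below are uniform over functions $g$ whose supremum and total variation are bounded by a fixed constant. By A2 and A3, $h^{-d}E\kappa_1I(Y_1\le y)=f(\boldsymbol x)F(y)+O(h^r)$ uniformly in $y\le\infty$. Up to a constant, a bounded monotone function is a mixture of indicators of half-lines. Hence

$$h^{-d}E\kappa_1g(Y_1)=f(\boldsymbol x)\int g\,dF+O(h^r). \tag{7}$$

If $K_{\boldsymbol x}$ is replaced by $\phi\in\{|K_{\boldsymbol x}|,K_{\boldsymbol x}^2\}$, the same argument gives $f(\boldsymbol x)\int\phi\int g\,dF+o(1)$.

Let $b_i=I(\boldsymbol X_i\in B_h)+h^d$. Suppose that the complex variable $U$ depends on the observations up to time $i$, that $W$ depends on observation $i+k$, and that $|U|\le b_i$ and $|W|\le b_{i+k}$. The pair bound in A1 and the covariance inequality for bounded strongly mixing variables give

$$|EUW-EU\,EW|\le C\min(h^{2d},\alpha_k),\qquad\sum_{k\ge1}\min(h^{2d},\alpha_k)=o(h^d). \tag{8}$$

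For the second statement, split the sum at $k=\varepsilon h^{-d}$ and use $k^2\alpha_k\to0$. Chebyshev's inequality now gives, for $\phi\in\{K_{\boldsymbol x},|K_{\boldsymbol x}|,K_{\boldsymbol x}^2\}$,

$$\frac1N\sum_i\phi\Big(\frac{\boldsymbol x-\boldsymbol X_i}h\Big)g(Y_i)=f(\boldsymbol x)\int\phi\int g\,dF+o_p(1). \tag{9}$$

In particular, $\hat f=N^{-1}\sum_i\kappa_i\to f(\boldsymbol x)$ in probability.

For $\int g\,dF=0$, put $W_n(g)=N^{-1/2}\sum_i\kappa_ig(Y_i)$. This equals $\hat f\sqrt N\int g\,d\tilde F$ when $\hat f\neq0$. By (7), (8) and A4,

$$EW_n(g)=o(1),\qquad EW_n(g)^2=\lambda f(\boldsymbol x)^2\int g^2dF+o(1). \tag{10}$$

(i) We use the telescoping form of Lindeberg's method (Rio, 1995; Bardet et al., 2008). Let $\xi_j$ be the centered summands of $W_n(g_n)$ and $S_j$ their partial sums, so that $|\xi_j|\le CN^{-1/2}b_j$. Write
$$e^{\mathrm i\theta S_{j-1}}=1+\sum_{l<j}\big(e^{\mathrm i\theta S_l}-e^{\mathrm i\theta S_{l-1}}\big).$$
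The $l$th increment is bounded by $|\theta\xi_l|$. Applying (8) to each increment and to $e^{\mathrm i\theta\xi_j}-1$ gives, uniformly in $j$,
$$\big|Ee^{\mathrm i\theta S_j}-Ee^{\mathrm i\theta S_{j-1}}Ee^{\mathrm i\theta\xi_j}\big|=o(1/n).$$
Hence $Ee^{\mathrm i\theta S_n}-(Ee^{\mathrm i\theta\xi_1})^n\to0$. Since $|\xi_1|\le CN^{-1/2}$ and $nE\xi_1^2\to\lambda f(\boldsymbol x)^2\sigma^2$, the Lindeberg theorem for independent variables and Slutsky's lemma prove (i).

(ii) Let $U_n(y)=W_n\{I(\cdot\le y)-F(y)\}$. By (i) and the Cramér-Wold device, its finite-dimensional laws converge to those of $U=f(\boldsymbol x)\sqrt\lambda\,\mathbb B\circ F$. Let $\pi_k$ map each of the finitely many level sets of $\lfloor kF\rfloor$ to one of its points. By (10),
$$\limsup_nE\|U_n-U_n\circ\pi_k\|\le Ck^{-1/2}.$$
Also $E\|U-U\circ\pi_k\|\le Ck^{-1/2}$, and $U_n\circ\pi_k$ converges weakly to $U\circ\pi_k$ for each $k$. Testing against bounded Lipschitz functions proves (ii).

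(iii) Let $|\tilde F|$ be the total variation measure of $\tilde F$. For $|y|\ge M$ and $s\le\bar s$,
$$|\tilde F_s(y)-I(y\ge0)|\le|\tilde F|(\{|t|>M/2\})\int|K|+|\tilde F|(\mathbb R)\int_{|t|\ge M/(2\bar s)}|K|,$$
and similarly for $F_s$. By (9), a large fixed $M$ makes both bounds smaller than $a$ with probability tending to one. Let $E_n$ be this event intersected with $\{\hat f\ge f(\boldsymbol x)/2\}$. The moment bound follows from (10). ∎

### A.2 *Proof of Proposition 3.2*

The next lemma is also used for Theorem 3.3. A reduction to convenient directions through an $L^1$ Lipschitz bound also appears in Beare and Kaji (2026).

**LEMMA A.1** *Let A1–A5 hold and let $\Theta_n\subset\mathcal B_a\times[0,\bar s]$. Suppose that, for every bounded interval $A$ and every sequence $v_n\to0$,*
$$\sup_{(J,s)\in\Theta_n}\Big|\int_A\big[J\{F_s(y)+v_n\}-J\{F_s(y)\}\big]dy\Big|\to0. \tag{11}$$
*Then $\sup_{\Theta_n}|R_n|=o_p(N^{-1/2})$.*

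*Proof.* Take $M$ and $E_n$ from Lemma 3.1. By A5, $\int_{-M}^Ms^{-1}|K\{(y-t)/s\}|\,dy\le C\omega(t)$ for $0<s\le\bar s$. Therefore

$$\sup_{0\le s\le\bar s}\int_{-M}^M|D_s|\le C\|D\|. \tag{12}$$

The map $(D,s)\mapsto D_s\in L^1[-M,M]$ is continuous. Indeed, continuity in $s$ is clear for continuous compactly supported $D$, and the rest follows from (12) by density. By Lemma 3.1(ii), with probability arbitrarily close to one, all the functions $\sqrt N\Delta_s$, $s\le\bar s$, thus lie in one fixed compact subset of $L^1[-M,M]$.

Put $t_n=N^{-1/2}$. By (2), $\int\psi_{J,s}\,d\tilde F=-\int J(F_s)\Delta_s\,dy$. On $E_n$ we therefore have $\sqrt NR_n(J,s)=-\rho_n(J,s,\sqrt N\Delta_s)$, where
$$\rho_n(J,s,H)=\int_{-M}^M\Big[\frac{\Psi(F_s+t_nH)-\Psi(F_s)}{t_n}-J(F_s)H\Big]dy.$$
This is 2-Lipschitz in $H\in L^1[-M,M]$. A compact set has a finite $\varepsilon$-net of step functions, so it suffices to consider one function $H=\sum_lc_lI_{A_l}$ with disjoint intervals $A_l$. For it,
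$$\rho_n(J,s,H)=\sum_lc_l\int_0^1\!\!\int_{A_l}\big[J(F_s+\theta t_nc_l)-J(F_s)\big]dy\,d\theta,$$
which tends to zero uniformly on $\Theta_n$ by (11). ∎

To prove the proposition, rescale $J$ so that $J\in\mathcal B_a$. Choose $\delta_n\to0$ with $P(|\hat s-s_0|\le\delta_n)\to1$.

If $s_n\to s_0$, then $F_{s_n}(y)\to F_{s_0}(y)$ outside a countable set. Hence $J\{F_{s_n}(y)+v_n\}\to J\{F_{s_0}(y)\}$ almost everywhere for every $v_n\to0$. Bounded convergence gives (11) for $\Theta_n=\{J\}\times\{s\ge0:|s-s_0|\le\delta_n\}$. It also shows that $(D,s)\mapsto\int J(F_s)D_s$ is continuous at every point $(D,s_0)$. By Lemma A.1 and Lemma 3.1(ii),
$$\sqrt N\{\hat m(J,\hat s)-m(J,\hat s)\}=\sqrt N\int\psi_{J,s_0}\,d\tilde F+o_p(1).$$
The function $\psi_{J,s_0}$ has bounded variation and mean zero under $F$, so Lemma 3.1(i) applies. ∎

### A.3 *Proof of Theorem 3.3*

We use the fact that a cdf $G$ maps Lebesgue measure on $\{0<G<1\}$ to the measure $dG^{-1}$.

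*Step 1: under (a), the map $s\mapsto q_s$ is continuous from $[0,\bar s]$ to $L^1[a/2,1-a/2]$, where $q_0=Q'$.*

The support of $F$ and the set $\{K>0\}$ are intervals. For $s>0$, the density $f_s$ is therefore positive on $\{0<F_s<1\}$. It is also jointly continuous in $(s,y)$, so $q_s(u)$ is jointly continuous for $s>0$.

To treat $s\downarrow0$, take $u$ with $0<Q'(u)<\infty$ and put $y=Q(u)$. Then $F(y)=u$ and $F'(y)=1/q_0(u)$. The functions $G^{(s)}(z)=\{F(y+sz)-u\}/s$ satisfy $|G^{(s)}(z)|\le C|z|$ and converge locally uniformly to $z/q_0(u)$. By dominated convergence and the symmetry of $K$,
$$\{F_s(y+s\tau)-u\}/s=\int G^{(s)}(\tau-t)K(t)\,dt\to\tau/q_0(u)$$
for each $\tau$. Thus $Q_s(u)=y+s\tau_s$ with $\tau_s\to0$. Unimodality gives $\int(1+|t|)\,|dK(t)|<\infty$ and $-\int t\,dK(t)=1$, so
$$f_s\{Q_s(u)\}=\int G^{(s)}(\tau_s-t)\,dK(t)\to1/q_0(u).$$
Hence $(q_0-q_s)_+\to0$ almost everywhere. Since $Q_s\to Q$ pointwise and $Q$ is absolutely continuous, the integrals of $q_s$ over $[a/2,1-a/2]$ converge to that of $q_0$. On this interval, therefore,
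$$\int|q_s-q_0|=2\int(q_0-q_s)_++\int(q_s-q_0)\to0.$$

*Step 2: (a) implies (b).*

Each $Q_s$, including $Q_0=Q$, is continuous, so $Q_s\{F_s(y)\}=y$ on $\{0<F_s<1\}$. For an interval $A$ and $|v|\le a/2$, it follows that
$$\int_AJ\{F_s(y)+v\}\,dy=\int J(u+v)\,q_s(u)I_{A'}(u)\,du,$$
where $A'=\{u\in[a/2,1-a/2]:Q_s(u)\in A\}$ is an interval. By Step 1, the functions $q_sI_{A'}$ form a relatively compact subset of $L^1(\mathbb R)$. Translation by $v$ converges to the identity uniformly on such a set as $v\to0$. This proves (11) for $\Theta_n=\mathcal B_a\times[0,\bar s]$, and Lemma A.1 gives (b).

*Step 3: (b) implies (c).* Take $s_n=0$ and apply Lemma 3.1(i).

*Step 4: (c) implies (a).*

The argument is modeled on the category proof of the Vitali-Hahn-Saks theorem. Fix $a$, and let $\mathcal C=\{J\in L^1[a,1-a]:0\le J\le1\}$, which is a complete metric space. For each sample, (1) shows that $Z_n(J)=\sqrt N\{\hat m(J,s_n)-m(J,s_n)\}$ is linear and $L^1$-continuous in $J$. Its law is therefore continuous in $J$ in the Lévy metric.

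By Baire's theorem, a pointwise limit of continuous maps on a complete metric space has a point of continuity. So the limit law of $Z_n(J)$ is continuous at some $J_0\in\mathcal C$. The limit laws are normal, so their second moment $v(J)$ is also continuous at $J_0$.

Let $A\subset(a,1-a)$ be a compact Lebesgue null set. For large $k$, put
$$j_k(u)=\{1-k\operatorname{dist}(u,A)\}_+,\qquad J_k=J_0\,I(j_k=0).$$
The scores $J_k$, $J_k+j_k/2$ and $J_k+j_k$ belong to $\mathcal C$ and converge to $J_0$. For fixed $k$, the pair $\{Z_n(J_k),Z_n(j_k)\}$ is tight. Let $(U,W)$ be a subsequential limit. Taking expectations in the identity $W^2=2\{U^2+(U+W)^2-2(U+W/2)^2\}$ gives
$$v(j_k)=2\{v(J_k)+v(J_k+j_k)-2v(J_k+j_k/2)\}\to0.$$

On the other hand, $j_k$ is continuous, so Proposition 3.2 gives
$$v(j_k)=\lambda\iint j_k(u)j_k(u')\{\min(u,u')-uu'\}\,dQ(u)\,dQ(u')\ge\lambda a^2\Big(\int_AdQ\Big)^2.$$
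Thus $\int_AdQ=0$. As $a$ and $A$ are arbitrary, inner regularity of $dQ$ proves (a).

*Step 5: the remaining assertions.*

By (12), $D\mapsto\{-\int J(F_s)D_s\}_{J,s}$ is a bounded linear map from $L^1(\omega)$ to $\ell^\infty(\mathcal B_a\times[0,\bar s])$. Process convergence follows from (b) and Lemma 3.1(ii).

Next, $\int|J(F_s)-J^\circ(F_s)|\,dy=\int|J-J^\circ|\,q_s\,du$ for $J,J^\circ\in\mathcal B_a$, and the $q_s$ are uniformly integrable by Step 1. Approximating by continuous scores shows that $(J,s)\mapsto J(F_s)$ is continuous into $L^1[-M,M]$ when $\mathcal B_a$ carries the $L^1$ metric. Since $|J|\le1$, the integral $\int J(F_s)D_s$ is jointly continuous in $(J,s,D)$. The claim about $(\hat J,\hat s)$ now follows from (b) and the continuous mapping theorem. ∎

### A.4 *Proof of Theorem 3.4*

Write $s=s_n\le\bar s$ and $\varepsilon_n=(Ns^{2+2\nu})^{-1/2}$, and take $M$ and $E_n$ from Lemma 3.1. In Steps 1–3, constants do not depend on $n$, $J$, or $u\in[a,1-a]$.

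*Step 1: a bound on the remainder.*

By A7, $s^{-1}K(t/s)\ge cs^\nu(\bar s+|t|)^{-1-\nu}$. Since $F$ puts mass at least $1-2a$ on $[-M,M]$,

$$f_s(y)\ge cs^\nu\qquad\text{for }|y|\le M. \tag{13}$$

Fix $u$ and put
$$y_0=Q_s(u)\in[-M,M],\qquad\varphi=f_s(y_0),\qquad D=\int|\Delta(y_0-st)|K(t)\,dt.$$
By Jensen's inequality and Lemma 3.1(iii), $E[D^2I_{E_n}]$ and $E[\Delta_s(y)^2I_{E_n}]$ are at most $C/N$. Assumption A7 gives $|K'|\le CK$, and hence $K(t+v)\le e^{C|v|}K(t)$. For $|y-y_0|\le s$, it follows that

$$f_s(y)\ge c\varphi,\qquad|f_s'(y)|\le C\varphi/s,\qquad|\Delta_s'(y)|\le CD/s. \tag{14}$$

By (1),
$$\hat m(\delta_u,s)-y_0=\int\big[I\{F_s(y)\ge u\}-I\{\tilde F_s(y)\ge u\}\big]dy=\Gamma_1+\Gamma_2,$$
where $\Gamma_1$ is the integral over $|y-y_0|\le s$ and $\Gamma_2$ is the rest.

On $E_n$, the integrand of $\Gamma_2$ vanishes unless $|y|\le M$ and $|\Delta_s(y)|\ge|F_s(y)-u|$. For $|y|\le M$ and $|y-y_0|>s$, (13) and (14) give $|F_s(y)-u|\ge c(s\varphi+s^\nu|y-y_0|)$. By Chebyshev's inequality,

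$$E[|\Gamma_2|I_{E_n}]\le\frac CN\int_0^\infty\frac{dz}{(s\varphi+s^\nu z)^2}=\frac{C}{N\varphi s^{1+\nu}}. \tag{15}$$

For $\Gamma_1$, suppose first that $D\le c_0s\varphi$, where $c_0$ is a sufficiently small constant. By (14), $\tilde F_s'\ge c\varphi$ on $[y_0-s,y_0+s]$, and $|\tilde F_s(y_0)-u|\le D$. So $\tilde F_s$ crosses $u$ exactly once on this interval, at the point $y_0+\Gamma_1$, and $|\Gamma_1|\le CD/\varphi$. Taylor's formula gives
$$0=\Delta_s(y_0)+\varphi\Gamma_1+O(\varphi\Gamma_1^2/s+D|\Gamma_1|/s),$$
and therefore

$$|\Gamma_1+\Delta_s(y_0)/\varphi|\le CD^2/(s\varphi^2). \tag{16}$$

If $D>c_0s\varphi$, the left side of (16) is at most $2s+D/\varphi$, so (16) holds in this case too.

Now $\int\psi_{\delta_u,s}\,d\tilde F=-\Delta_s(y_0)/\varphi$. By (13), (15) and (16),
$$E[|R_n(\delta_u,s)|I_{E_n}]\le Cq_s(u)/(Ns^{1+\nu}).$$
Fubini's theorem gives $R_n(J,s)=\int R_n(\delta_u,s)J(du)$. With $\bar q=\int q_s\,dJ\le Cs^{-\nu}$, we obtain

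$$E\big[\sqrt N|R_n(J,s)|I_{E_n}\big]\le C\bar q\,\varepsilon_n\qquad\text{for all }J\in\mathcal P_a. \tag{17}$$

*Step 2: the variance and the limit law.*

The function $g=\psi_{J,s}/\bar q$ is a probability mixture of the functions
$$g_u(t)=u-K_I[\{Q_s(u)-t\}/s].$$
Each $g_u$ is increasing, is bounded by one in absolute value, and has mean zero under $F$.

Let $Y$ and $Y'$ be independent with law $F$. Since $F$ is nondegenerate, there is $\eta>0$ with $\inf_tP(|Y-t|\ge\eta)>0$. The function $g_u$ vanishes at $t_u=Q_s(u)-sK_I^{-1}(u)$. Because $K>0$ and $s\le\bar s$, we have $|g_u(t)|\ge c$ whenever $|t-t_u|\ge\eta$. Hence
$$E|g_u(Y)-g_u(Y')|\ge E|g_u(Y)|\ge c.$$
The differences $g_u(Y)-g_u(Y')$ have the same sign for all $u$, so also $E|g(Y)-g(Y')|\ge c$. Consequently,

$$c\le\int g^2\,dF\le1. \tag{18}$$

Take any sequence $J_n\in\mathcal P_a$, with corresponding $g_n$ and $\bar q_n$. Under (5), inequality (17) gives
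$$\sqrt N\{\hat m(J_n,s)-m(J_n,s)\}/\bar q_n=\sqrt N\int g_n\,d\tilde F+o_p(1).$$
Apply Lemma 3.1(i) along subsequences on which $\int g_n^2\,dF$ converges. By (18), the standardized estimator tends to $\mathcal N(0,1)$. The convergence is uniform in $z$ because $\Phi$ is continuous. Since the sequence $J_n$ was arbitrary, (6) follows.

*Step 3: studentization.*

If $K_{\boldsymbol x}\ge0$, then $\tilde F_s$ is a strictly increasing cdf, and on $E_n$ its density also satisfies (13).

If $D\le c_0s\varphi$, its $u$-quantile is $y_0+\Gamma_1$, and by (14) its density there is $\varphi+O(D/s)$ and at least $c\varphi$. In this case
$$\sup_t|\hat\psi_{\delta_u,s}(t)-\psi_{\delta_u,s}(t)|\le CD/(s\varphi^2).$$
The event $E_n\cap\{D>c_0s\varphi\}$ has probability at most $C/(Ns^2\varphi^2)$, and on it the same supremum is at most $Cs^{-\nu}$. Using (13) and integrating over $u$ gives
$$E\Big[\sup_t|\hat\psi_{J,s}(t)-\psi_{J,s}(t)|\,I_{E_n}\Big]\le C\bar q\,(\varepsilon_n+\varepsilon_n^2).$$
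Combine this with (18) and with (9) applied to $K_{\boldsymbol x}^2$ and $g_n^2$. It follows that $\hat V(J_n,s)/V(J_n,s)\to1$ in probability for every sequence $J_n$, which completes the proof of (i).

*Step 4: necessity.*

Let the data be i.i.d., with $\boldsymbol X$ uniform on a cube centered at $\boldsymbol x$ and $Y$ independent of $\boldsymbol X$. Along a subsequence indexed by $k$, write $s_k$ for the bandwidth and $t_k=N^{-1/2}$. Since (5) fails, we can arrange that $s_k^{1+\nu}\le Ct_k$. In both constructions below, $F$ puts mass $t_k$ at each of the points $\pm p_k$, $k\ge1$, and splits the remaining mass equally between $\pm1$.

In the general case, take $p_k=y_k=2^{-k}$. Thin the subsequence so that $t_k\le2^{-(2+\nu)k-2}$ and $s_k\le4^{-k}$, and put $u_k=F_{s_k}(y_k)$. Then
$$H_k(z):=\frac{F_{s_k}(y_k+s_kz)-u_k}{t_k}=K_I(z)-\frac12+L_k(z),$$
where $L_k(0)=0$ and
$$L_k'(z)=t_k^{-1}\sum_{p\ne y_k}P(Y=p)\,K\Big(z+\frac{y_k-p}{s_k}\Big).$$
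Every atom $p\neq y_k$ satisfies $|p-y_k|\ge\max(|p|,y_k)/2$. Hence
$$L_k'(0)\le Cs_k^{1+\nu}t_k^{-1}E|Y|^{-1-\nu}\le C.$$
Since $y_k/s_k\to\infty$ and $K'/K$ vanishes at infinity, $L_k'(z)/L_k'(0)\to1$ locally uniformly. Along a further subsequence, $H_k(z)\to H(z)=K_I(z)-1/2+\beta z$ for some $\beta\ge0$.

If $\liminf Ns_n^{2+2\nu}=0$, take instead $p_k=s_k$, $y_k=0$ and $u_k=1/2$. Choose the subsequence so that the $s_k<1$ decrease, $\sum t_k<1/4$, and
$$\sum_{j>k}t_j=o(t_k),\qquad 1+\sum_{j<k}t_js_j^{-1-\nu}=o(t_ks_k^{-1-\nu}).$$
The first relation makes the atoms with $j>k$ negligible in $H_k(z)$. The second does the same for $\pm1$ and the atoms with $j<k$, because $K(t+v)\le Ce^{C|v|}|t|^{-1-\nu}$. Thus $H_k(z)\to H(z)=K_I(z-1)+K_I(z+1)-1$.

In both cases $H$ is not affine. Moreover, $K_I\{(y_k+s_kz-t)/s_k\}\to I(t<0)$ for $t\ne0$. It follows that $u_k\to1/2$ and, by Lemma 3.1(i), that
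$$P\{\hat m(\delta_{u_k},s_k)\le y_k+s_kz\}=P\{\sqrt N\Delta_{s_k}(y_k+s_kz)\ge-H_k(z)\}\to\Phi\{2H(z)/\sqrt\lambda\}.$$
Suppose that $\{\hat m(\delta_{u_k},s_k)-a_k\}/b_k$ tended to $\mathcal N(0,1)$ for some $a_k$ and $b_k>0$. Then the affine functions $(y_k+s_kz-a_k)/b_k$ would converge pointwise to $2H(z)/\sqrt\lambda$, which is impossible. Setting $u_n=1/2$ off the subsequence proves (ii). ∎

### A.5 *Proof of Theorem 4.1*

Let $Y\sim F$, and let $U$ be an independent variable with density $K$. By (2), $\psi_{J,s}$ is the primitive, with mean zero under $F$, of

$$\psi_{J,s}'(t)=EJ\{F_s(t+sU)\}. \tag{19}$$

(i) After rescaling, $Y$ and $U$ are standard normal. With $\rho=(1+s^2)^{-1/2}$, formula (19) reads
$$\psi_{J,s}'(t)=E(J\circ\Phi)(\rho t+\sqrt{1-\rho^2}\,U).$$
Expand $J\circ\Phi=\sum_ka_ke_k$ in the orthonormal Hermite polynomials $e_k$. Mehler's formula gives $\psi_{J,s}'=\sum_ka_k\rho^ke_k$. Gaussian integration by parts gives $E\psi(Y)e_{k+1}(Y)=(k+1)^{-1/2}E\psi'(Y)e_k(Y)$. Therefore
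$$V(J,s)=\lambda\sum_{k\ge0}\frac{a_k^2\rho^{2k}}{k+1}.$$
Here $a_0=1$, and some other $a_k$ is nonzero because $J$ is trimmed. This proves (i).

(ii) Since $\sigma^2<\infty$, formula (19) defines $\psi_{j,s}$ and $V(j,s)$ for every continuous $j$ on $[0,1]$. In particular, $\psi_{1,s}(t)=t-EY$.

Let $Y^*\sim F^*$ be independent of $U$ and have the zero-bias density $t\mapsto\sigma^{-2}E[(Y-EY)I(Y>t)]$. This density is positive on the interior $\mathcal I$ of the convex hull of the support of $F$, and it vanishes outside that hull. We use two properties of it (Goldstein and Reinert, 1997): $\operatorname{cov}\{Y,\psi(Y)\}=\sigma^2E\psi'(Y^*)$ for Lipschitz $\psi$, and $F^*=F$ only if $F$ is Gaussian.

With $\mu_s$ the law of $F_s(Y^*+sU)$, the first property gives

$$V(1+\varepsilon j,s)-V(1+\varepsilon j,0)=2\varepsilon\lambda\sigma^2\int j\,d(\mu_s-\mu_0)+O(\varepsilon^2). \tag{20}$$

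We claim that $\mu_s\ne\mu_0$. Let $\mathcal A(G,G^*)=\int\sqrt{dG\,dG^*}$ be the Hellinger affinity. For a cdf $G$ and an atomless law $G^*$, write $dG^*=\tau\,dG+dG^\perp$ with $G^\perp$ singular to $G$. The function $\tau$ vanishes at the atoms of $G$, so the map $y\mapsto G(y)$ sends $\tau\,dG$ to $\tau\{G^{-1}(u)\}\,du$. It sends $G^\perp$ to a Lebesgue-singular measure, because $G^{-1}\{G(y)\}=y$ unless $G(y)$ lies in a countable set. Hence $\mathcal A(G,G^*)$ equals the affinity between the uniform law and the image of $G^*$ under $G$.

If $\mu_s=\mu_0$, we therefore have $\mathcal A(F_s,F_s^*)=\mathcal A(F,F^*)$. For each $y$, the Cauchy-Schwarz inequality gives
$$\Big[\int K\Big(\frac{y-t}s\Big)dF(t)\int K\Big(\frac{y-t}s\Big)dF^*(t)\Big]^{1/2}\ge\int K\Big(\frac{y-t}s\Big)\sqrt{dF\,dF^*}(t).$$
The two sides have the same integral over $y$, so equality holds for almost every $y$. For such $y$, if the open interval $y+s\{K>0\}$ meets $\mathcal I$, then $dF=c_y\,dF^*$ on that interval. These intervals cover the closure of $\mathcal I$, and their constants agree when they overlap within $\mathcal I$. Since $\mathcal I$ is connected, $F=F^*$. Then $F$ is Gaussian, a contradiction.

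We can thus choose a continuous $j$ with $\int j\,d(\mu_s-\mu_0)>0$. If $F$ is symmetric, then $\mu_s$ and $\mu_0$ are symmetric about $1/2$, and $j$ can be symmetrized. By (20), for small $\varepsilon>0$ the positive functions $1\pm\varepsilon j$ satisfy the two strict inequalities.

It remains to trim them. Multiply them by continuous symmetric cutoffs that have compact support in $(0,1)$ and increase to one. For $t\in\mathcal I$, both $F(t)$ and, almost surely, $F_s(t+sU)$ lie in $(0,1)$. The derivatives (19) therefore converge boundedly on $\mathcal I$. The variances converge by dominated convergence in $\operatorname{var}\psi(Y)=\frac12E\{\psi(Y)-\psi(Y')\}^2$, where $Y'$ is an independent copy of $Y$. So the strict inequalities hold for some cutoff, and normalizing to mass one preserves them. ∎
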